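\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\renewcommand{\d}{\mathrm{d}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\PF}{\mathcal{P}_F}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{On exact modeling of weakly stationary processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
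\maketitle

\begin{abstract}
\noindent
We show that three Gaussian coordinates suffice to reproduce the marginal distribution and the entire autocovariance function of a weakly stationary time series, up to an arbitrarily small nugget effect. Let $(z_t)$ have an arbitrary common marginal distribution, and let its spectral density satisfy a mild regularity condition, which holds for all short memory series and for the usual long memory spectra. For every $\theta\in(0,1)$ we construct a trivariate stationary Gaussian process $(X_t)$ and a function $f$ such that $f(X_t)$ has the distribution of $z_t$ and has autocovariance exactly $\theta r_z(k)$ at every lag $k\neq0$. The statement fails in general for $\theta=1$, for univariate $(X_t)$, and without the regularity condition. For long-range dependent series with no spectral regularity, we match the autocovariance with arbitrarily small relative error, uniformly over all lags. We also obtain limit theorems for the mean and autocovariance estimators, including a long memory result for asymmetric marginals.
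\end{abstract}

{\small
\medskip\noindent
\textbf{AMS 2020 Mathematics Subject Classification:} 60G10, 60G15, 62M10, 60F05

\medskip\noindent
\textbf{Keywords:} Gaussian subordination, prescribed marginal distribution, autocovariance function, long memory, central limit theorem
}

\section{Introduction}

A model for a stationary time series is usually expected to reproduce two features of the data: the distribution of a single observation, and the autocovariance function. For Gaussian series the two can be specified separately. In general they constrain each other, and even for binary series it is hard to describe the admissible autocovariances. We refer to \cite{lachieze} and to the recent article \cite{emery} for this realisability problem. It is therefore useful to have one tractable class of models that attains essentially every admissible pair, whatever the admissible pairs may be.

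A natural candidate is the class of Gaussian subordinated processes $f(X_t)$, where $(X_t)$ is a $d$-variate stationary Gaussian process. Its main attraction is its limit theory. This goes back to Breuer and Major \cite{breuer-major} and, in the vector case, to Arcones \cite{arcones}. Functional versions under a finite variance only have been obtained recently \cite{benhariz,milesis}.

The standard way to fit such a model is to take $d=1$ and $f=F^{-1}\circ\Phi$, where $F$ is the target distribution and $\Phi$ is the standard normal distribution function, and then to solve for the Gaussian correlations one lag at a time. See \cite{cario,grigoriu,helgason,jia} for this method and its variants. The difficulty is that the resulting sequence need not be positive semidefinite. For random vectors of a fixed finite length, Ghosh and Henderson \cite{ghosh} showed that the method misses some admissible correlation matrices, and that a different family, the chessboard distributions, attains the interior of the admissible set when the marginals are uniform. For time series, Lee \cite{lee} uses a latent binary process to combine an arbitrary marginal distribution with a multiple of a decreasing log-convex autocovariance. These results do not match a general admissible autocovariance at all lags.

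The work closest to ours is that of Viitasaari and Ilmonen \cite{vi}. Given a long-range dependent series $(z_t)$ with marginal distribution $F$ and autocovariance $r_z$, they construct a process $Z_t=f(X_t)$ with marginal distribution $F$ such that $r_Z(k)/r_z(k)$ converges to a constant as $k\to\infty$ \cite[Proposition 3.2]{vi}. This gives no control at any fixed lag. They also prove asymptotic normality of the mean and autocovariance estimators within their model, assuming in the long memory case that $F$ is symmetric.

In this article, we replace asymptotic matching by an identity at all lags. Let $F$ be any distribution with finite variance, and suppose that the spectral density of $(z_t)$ is regular in the sense of Definition \ref{dfn:regular}. This covers every summable autocovariance, as well as ARFIMA, seasonal long memory and band-limited spectra. Our main result, Theorem \ref{thm:main}, gives for every $\theta\in(0,1)$ a mixing Gaussian process of dimension three and a function $f$ of Hermite rank one such that $Z_t=f(X_t)$ satisfies
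\begin{equation}\label{eq:goal}
Z_t\sim F\qquad\text{and}\qquad r_Z(k)=\theta\, r_z(k)\quad\text{for all }k\neq0.
\end{equation}
The dimension does not depend on $F$, $r_z$ or $\theta$. One may take $\theta=1$ whenever a slightly larger multiple of $r_z$ is still admissible. We show by examples that \eqref{eq:goal} can fail for $\theta=1$, in dimension one, and for irregular spectral densities. Under the hypotheses of \cite[Proposition 3.2]{vi} alone, we obtain $|r_Z(k)-r_z(k)|\le\eps|r_z(k)|$ for all $k$, together with $r_Z(k)/r_z(k)\to1$ (Theorem \ref{thm:lrd}). Finally, a fourth Gaussian coordinate gives a model in which the long memory central limit theorem for autocovariances holds without symmetry of $F$, apart from one degenerate case (Theorem \ref{thm:asym}).

Section \ref{sec:prel} collects definitions and the results that we quote. The models are constructed in Section \ref{sec:model}, which ends with the counterexamples. Estimators are treated in Section \ref{sec:est}, and Section \ref{sec:disc} discusses the scope of the results.

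\section{Preliminaries}\label{sec:prel}

Throughout, $(z_t)_{t\in\N}$ is weakly stationary with autocovariance function $r_z$, and all $z_t$ have the same non-degenerate distribution $F$. We standardise $F$ to have mean $0$ and variance $1$. Strict stationarity is not assumed.

\begin{dfn}
A weakly stationary series with autocovariance $r$ is \emph{short-range dependent} if $\sum_k|r(k)|<\infty$. It is \emph{long-range dependent} with index $H\in(\frac12,1)$ if $r(k)/k^{2H-2}$ has a finite positive limit as $k\to\infty$.
\end{dfn}

We write $\T=\R/2\pi\Z$, we let $\d\lambda$ be the Lebesgue measure on $\T$ normalised to have mass one, and we put $\widehat s(k)=\int e^{ik\lambda}s(\lambda)\,\d\lambda$. Thus $s$ is a spectral density of $z$ if $\widehat s=r_z$. The Fej\'er kernel $K_n$ is defined by $\widehat K_n(k)=(1-|k|/n)_+$. For sequences, $\|\cdot\|_p$ is the norm of $\ell^p(\Z)$.

\begin{dfn}
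A \emph{Gaussian model of dimension $d$} is a process $Z_t=f(X_t)$, where $f:\R^d\to\R$ is a Borel function and $(X_t)_{t\in\Z}$ is a stationary Gaussian process that has a spectral density matrix and satisfies $X_0\sim N(0,I_d)$. We write $r_X(k)=\E[X_kX_0^\top]$.
\end{dfn}

By the Riemann--Lebesgue lemma $r_X(k)\to0$. Hence every Gaussian model is mixing in the sense of ergodic theory \cite[Chapter 14]{cfs}.

\begin{dfn}\label{dfn:regular}
An integrable function $s:\T\to[0,\infty]$ is \emph{regular} if
\begin{enumerate}
\item $s$ is lower semicontinuous, and
\item there is a constant $C$ such that, for almost every $\lambda$, the average of $s$ over any arc containing $\lambda$ is at most $C(1+s(\lambda))$.
\end{enumerate}
A series has a \emph{regular spectral density} if some version of its spectral density is regular.
\end{dfn}

\begin{rem}
A density that is continuous almost everywhere has a lower semicontinuous version, namely its lower envelope. The second condition holds if $s$ is bounded. It also holds if $1+s$ is comparable to a finite sum $1+\sum_j|e^{i\lambda}-e^{i\lambda_j}|^{-\beta_j}$ with $0<\beta_j<1$. In particular, all short-range dependent series have regular spectral densities. So do series with a bounded piecewise continuous spectral density, and series with the autocovariance of fractional Gaussian noise, of an ARFIMA process or of a Gegenbauer process.
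\end{rem}

\begin{lma}\label{lma:regular}
If $s$ is regular, then $\widehat s\in\ell^p$ for some $p<\infty$. Moreover, almost everywhere, $K_n*s\to s$ and $\sup_nK_n*s\le C'(1+s)$ for a constant $C'$.
\end{lma}
\begin{proof}
The second condition says that $1+s$ is a Muckenhoupt $A_1$ weight. By the reverse H\"older inequality \cite[Chapter V]{stein}, such a weight belongs to $L^q$ for some $q>1$. The Hausdorff--Young inequality gives the first claim. The Fej\'er means of an integrable function converge to it almost everywhere, and they are bounded by a constant times its Hardy--Littlewood maximal function \cite{zygmund}. This gives the second claim.
\end{proof}

Let $H_j$ be the monic Hermite polynomials. If $G$ and $G'$ are jointly normal standard variables with correlation $\rho$, and $h=\sum_j\alpha_jH_j$ is square integrable, then
\begin{equation}\label{eq:mehler}
\E[h(G)h(G')]=\sum_{j\ge0}j!\,\alpha_j^2\rho^j.
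\end{equation}
A square integrable function of a Gaussian vector has \emph{Hermite rank at least $q$} if it is uncorrelated with all polynomials of degree less than $q$ in that vector. Its Hermite rank is the largest such $q$.

\begin{thm}[{\cite{breuer-major}, \cite[Theorem 4]{arcones}}]\label{thm:bm}
Let $(X_t)$ be a centred stationary Gaussian process in $\R^d$ with $\sum_k\|r_X(k)\|^q<\infty$, and let $\varphi(X_0)\in L^2$ have Hermite rank at least $q\ge1$. Then $\sigma^2=\sum_{t\in\Z}\Cov(\varphi(X_0),\varphi(X_t))$ converges, and
$$
T^{-1/2}\sum_{t=1}^T[\varphi(X_t)-\E\varphi(X_t)]\xrightarrow{d}N(0,\sigma^2).
$$
\end{thm}

Normal limits are allowed to be degenerate. We also use Lyapunov's convexity theorem in the following form.

\begin{thm}[\cite{dww}]\label{thm:lyapunov}
Let $\varphi_0,\dots,\varphi_p$ be integrable with respect to a finite atomless measure $\nu$, and let $0\le v\le1$ be measurable. Then there is a measurable set $S$ such that $\int_S\varphi_j\,\d\nu=\int v\varphi_j\,\d\nu$ for $j=0,\dots,p$.
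\end{thm}

\section{Exact modeling of weakly stationary time series}\label{sec:model}

The construction has three steps. We first approximate the spectral density from below, using a series made of independent finite blocks (Proposition \ref{pro:blocks}). We then imitate that series with two Gaussian coordinates (Proposition \ref{pro:plane}). Because the approximation is from below, the missing part of the spectrum is almost non-negative, and a third coordinate can supply it exactly (Proposition \ref{pro:correct}).

For a random vector $y=(y_1,\dots,y_n)$ whose coordinates all have distribution $F$, put
$$
I_y(\lambda)=\frac1n\,\E\Big|\sum_{t=1}^ny_te^{it\lambda}\Big|^2.
$$
Let $\PF$ be the set of all such functions, with $n$ arbitrary. Its elements are even non-negative trigonometric polynomials with integral one. Concatenating independent copies of $y$ does not change $I_y$, and $I_y$ is affine in the law of $y$ for fixed $n$. Hence $\PF$ is convex. Concatenating infinitely many independent copies and shifting by a uniform element of $\{1,\dots,n\}$ gives a stationary series with marginal distribution $F$ and spectral density $I_y$. Note also that
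\begin{equation}\label{eq:fejer}
\widehat I_{(z_1,\dots,z_n)}=\widehat K_n\,r_z.
\end{equation}

The first step rests on two lemmas, of which the first is a standard separation argument.

\begin{lma}\label{lma:separation}
Let $s:\T\to[0,\infty]$ be lower semicontinuous, let $\mathcal C$ be a non-empty convex set of real continuous functions on $\T$, and let $\delta>0$. If no $P\in\mathcal C$ satisfies $P\le s+\delta$ everywhere, then there is a probability measure $\nu$ on $\T$ such that
$$
\int s\,\d\nu+\delta\le\int P\,\d\nu\qquad\text{for all }P\in\mathcal C.
$$
\end{lma}
\begin{proof}
The set $\mathcal U=\{g\in C(\T):g<s+\delta\}$ is convex, disjoint from $\mathcal C$, and open by lower semicontinuity. By the Hahn--Banach theorem there is a non-zero signed measure $\nu$ with $\int g\,\d\nu\le\int P\,\d\nu$ for all $g\in\mathcal U$ and $P\in\mathcal C$. As $\mathcal U$ contains all non-positive continuous functions, $\nu$ is positive, and we normalise it. Since $s$ is an increasing limit of continuous functions, $\sup_{g\in\mathcal U}\int g\,\d\nu=\int s\,\d\nu+\delta$.
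\end{proof}

The measure $\nu$ may have a singular part. To deal with it, we couple blocks so that they nearly cancel in prescribed directions. The next lemma adapts the iterated rounding of Beck and Fiala \cite{beck} to vector-valued variables. The idea of using spare dimensions to stay close to independent rounding is taken from Bansal's sub-isotropic rounding \cite{bansal}. For an $nL\times nL$ matrix $A$, we denote its diagonal $n\times n$ blocks by $A_{11},\dots,A_{LL}$.

\begin{lma}\label{lma:coupling}
Let $\xi$ be a centred random vector in $\R^n$ with finitely many values and covariance matrix $\Sigma$, and suppose that $|\xi|^2\le B$. Let $A$ and $R$ be $nL\times nL$ matrices, with $A$ positive definite and $R$ positive semidefinite of rank $m$, such that $\|(A+R)_{jj}\|\le n$ for all $j$. Then for every $\eps>0$ there is a random vector $\boldsymbol\xi=(\xi^1,\dots,\xi^L)$, with each $\xi^j$ distributed as $\xi$, such that
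$$
\E\langle\boldsymbol\xi,(A+R)\boldsymbol\xi\rangle\le(1+\eps)\sum_{j=1}^L\tr(A_{jj}\Sigma)+nBm(1+1/\eps).
$$
\end{lma}
\begin{proof}
For $x=(x^1,\dots,x^L)\in(\R^n)^L$ put
$$
Q(x)=\langle x,(A+R)x\rangle-(1+\eps)\sum_j\langle x^j,A_{jj}x^j\rangle.
$$
We run a martingale whose state is an $L$-tuple $(\pi_1,\dots,\pi_L)$ of probability measures on the support of $\xi$, and we let $x^j$ be the mean of $\pi_j$. Initially every $\pi_j$ is the law of $\xi$, so $x=0$. Call $j$ active if $\pi_j$ is not a point mass, and let $\ell$ be the number of active indices.

Suppose that $\ell>m(1+1/\eps)$. For each active $j$ choose two distinct atoms $a_j,a_j'$ of $\pi_j$. Let $v_j\in(\R^n)^L$ equal $\kappa_j(a_j-a_j')$ in block $j$ and zero elsewhere, where $\kappa_j>0$ is chosen so that $\langle v_j,Av_j\rangle=1$. The matrix $\Lambda=(\langle v_i,Av_j\rangle)$ is positive semidefinite with trace $\ell$. The space of $c\in\R^\ell$ with $R\sum_jc_jv_j=0$ has dimension at least $\ell-m$, so it contains a unit vector $c$ with
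$$
\langle c,\Lambda c\rangle\le\frac{\ell}{\ell-m}\le1+\eps.
$$
Then $v=\sum_jc_jv_j$ satisfies $Q(v)\le0$.

Now move the mass $\tau\kappa_jc_j$ from $a_j'$ to $a_j$, simultaneously for all active $j$. The values of $\tau$ that keep all masses non-negative form a compact interval with $0$ in its interior. Choose $\tau$ at random from the two endpoints so that its mean is zero. This replaces $x$ by $x+\tau v$, changes the conditional expectation of $Q$ by $\E[\tau^2]Q(v)\le0$, and removes at least one atom.

After a bounded number of such steps we have $\ell\le m(1+1/\eps)$, and still $\E Q(x)\le0$. Given the final state, draw $\xi^j$ from $\pi_j$ independently. This increases the conditional expectation of $Q$ by at most
$$
\sum_j\tr\big((A+R)_{jj}\Cov(\pi_j)\big)\le nB\ell.
$$
By the martingale property, each $\xi^j$ is distributed as $\xi$. Hence $\E\langle\xi^j,A_{jj}\xi^j\rangle=\tr(A_{jj}\Sigma)$, and the claim follows.
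\end{proof}

\begin{pro}\label{pro:blocks}
Suppose that $z$ has a regular spectral density $s$. Then for every $\delta>0$ there is $P\in\PF$ with $P\le s+\delta$ everywhere on $\T$.
\end{pro}
\begin{proof}
Suppose not. Take the measure given by Lemma \ref{lma:separation}, and let $\nu$ be its average with $\d\lambda$. Since $s$ and all $P\in\PF$ have integral one,
\begin{equation}\label{eq:gap}
\int s\,\d\nu+\frac\delta2\le\int P\,\d\nu\qquad\text{for all }P\in\PF.
\end{equation}
Write $\nu=w\,\d\lambda+\nu'$ with $\nu'$ singular. Then $w\ge\frac12$ and $\int sw\,\d\lambda\le\int s\,\d\nu<\infty$. Fix $\eps>0$. By Lemma \ref{lma:regular} and dominated convergence, we can fix $n$ such that
$$
\int(K_n*s)\,w\,\d\lambda\le\int s\,\d\nu+\eps.
$$
Put $\mathbf z=(z_1,\dots,z_n)$. Let $\xi$ be the conditional expectation of $\mathbf z$ given a finite $\sigma$-field, chosen so that $\E|\mathbf z-\xi|^2\le\eps$. Then $\E[\mathbf z\mid\xi]=\xi$. The covariance matrix $\Sigma$ of $\xi$ is dominated by that of $\mathbf z$, and in particular $\|\Sigma\|\le n$.

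Let $N=nL$, where $L\to\infty$, and let $e_\lambda=(e^{it\lambda})_{t=1}^N$. For a measure $\omega$ on $\T$, let $\mathsf T_N(\omega)$ be the $N\times N$ matrix with entries $\int\cos((t-t')\lambda)\,\omega(\d\lambda)$. Thus $\langle x,\mathsf T_N(\omega)x\rangle=\int|\langle x,e_\lambda\rangle|^2\omega(\d\lambda)$ for $x\in\R^N$. We claim that
\begin{equation}\label{eq:lowrank}
\mathsf T_N(\nu')=A'+R,\qquad\tr A'=o(N),\qquad\rank R=o(N),
\end{equation}
with $A'$ and $R$ positive semidefinite.

To see this, let $\eta>0$. As $\nu'$ is singular, there is a finite union $J$ of arcs, of total length at most $\eta^2$, such that $\nu'(\T\setminus J)\le\eta^2$. Choose $\eta N+O(1)$ points such that every point of $J$ is within distance $\eta/N$ of one of them. Let $\Pi$ be the orthogonal projection onto the span of the real and imaginary parts of the corresponding vectors $e_\lambda$. Its rank is at most $2\eta N+O(1)$. Since $|e_\lambda|^2=N$ and $|e_\lambda-e_{\lambda'}|^2\le N^3|\lambda-\lambda'|^2$,
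$$
\tr\big((I-\Pi)\mathsf T_N(\nu')\big)=\int|(I-\Pi)e_\lambda|^2\,\nu'(\d\lambda)\le2\eta^2N.
$$
Hence the eigenvalues of $\mathsf T_N(\nu')$, apart from the $\rank\Pi$ largest ones, have sum at most $2\eta^2N$. Splitting the spectral decomposition there, and letting $\eta\to0$ slowly with $N$, gives \eqref{eq:lowrank}.

Apply Lemma \ref{lma:coupling} with this $R$ and with $A=\mathsf T_N(w\,\d\lambda)+A'$. The matrix $A$ is positive definite because $w\ge\frac12$. The diagonal blocks of $A+R=\mathsf T_N(\nu)$ have trace $n$, and hence norm at most $n$. By \eqref{eq:fejer},
$$
\sum_j\tr(A_{jj}\Sigma)\le N\int(K_n*s)\,w\,\d\lambda+n\tr A'.
$$
Given $\boldsymbol\xi$, draw $y^1,\dots,y^L$ independently, with $y^j$ following the conditional law of $\mathbf z$ given $\xi=\xi^j$. All coordinates of $y=(y^1,\dots,y^L)$ have distribution $F$. The differences $y^j-\xi^j$ are conditionally independent and centred, so they add at most $Ln\eps$ to the expected quadratic form. Therefore
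$$
\int I_y\,\d\nu=\frac1N\E\langle y,\mathsf T_N(\nu)y\rangle\le(1+\eps)\Big(\int s\,\d\nu+\eps\Big)+\eps+o(1).
$$
For small $\eps$ and large $L$ this contradicts \eqref{eq:gap}.
\end{proof}

In the second step, we encode a block of arbitrary length in the phase of a planar Gaussian process. The coarse position of the phase serves as a clock, while its fine position selects the values in the block. This is a quantitative variant of the classical device of copying a process along a Rokhlin tower (see \cite{cfs} for Rokhlin's lemma). The point here is that the errors are summable over all lags.

\begin{pro}\label{pro:plane}
Let $P\in\PF$ and $\eps>0$. There is a Gaussian model $Y_t=g(W_t)$ of dimension two, with marginal distribution $F$, such that $\|r_Y-\widehat P\|_1\le\eps$. Moreover, $g(-w)=g(w)$, and $r_W(k)=0$ for all large $|k|$.
\end{pro}
\begin{proof}
Write $P=I_y$, where $y$ has length $n$. Let $\xi$ be uniform on $[0,1)$, and choose a $1$-periodic Borel map $\Upsilon=(\Upsilon_0,\dots,\Upsilon_{n-1})$ such that $\Upsilon(\xi)$ is distributed as $y$. Then
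\begin{equation}\label{eq:Phat}
\widehat P(k)=\frac1n\sum_{0\le j<n-k}\E[\Upsilon_j(\xi)\Upsilon_{j+k}(\xi)],\qquad k\ge0.
\end{equation}

\emph{Construction.} Let $\beta>0$, let $L\ge2$ and $D\ge1$ be integers, and put $M=nL$. Write $a\in\R/M\Z$ as $a=ln+j+x$, with integers $0\le l<L$ and $0\le j<n$ and with $x\in[0,1)$, and define
$$
\Gamma(a,\xi)=\Upsilon_j(\xi+lx).
$$
Identify $\R^2$ with $\mathbb C$, and set
$$
a(w)=\frac M\pi\arg w\pmod M,\qquad g(w)=\Gamma\big(a(w),Da(w)\big).
$$
The function $g$ is even. On each of the $M$ unit intervals of values of $a$, it has the form $\Upsilon_j((D+l)x)$. Consequently, $g$ maps the standard normal law on $\R^2$ to $F$. For the same reason, $\vartheta\mapsto g(e^{i\vartheta})$ has a periodic primitive bounded by $\pi/(MD)$.

Let $\phi$ be the Parzen window, which equals $1-6x^2+6|x|^3$ for $|x|\le\frac12$ and $2(1-|x|)_+^3$ otherwise. It is positive definite, being a multiple of the fourfold convolution of $\one_{[-1/4,1/4]}$, and it satisfies $0\le\phi(x)\le1-x^2$ on $[-1,1]$. Let the real and imaginary parts of $(V_t)$ be independent standardised stationary Gaussian processes with autocovariance
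$$
\varrho(k)=\phi\Big(\frac{\beta k}{MD}\Big),
$$
and put $W_t=e^{i\pi t/M}V_t$. The law of $V$ is invariant under rotations, so $W$ is stationary. Its covariance vanishes for $\beta|k|\ge MD$.

\emph{Large lags.} We claim that
\begin{equation}\label{eq:tail}
|r_Y(k)|\le\frac{2\pi^2}{\beta^2k^2},\qquad k\ge1.
\end{equation}
We may assume that $\beta k<MD$. Put $\varrho=\varrho(k)$ and $\sigma^2=1-\varrho\ge(\beta k/MD)^2$. The pair $(V_0,V_k)$ is distributed as $(\sqrt\varrho\,\eta+\sigma\eta',\sqrt\varrho\,\eta+\sigma\eta'')$, where $\eta,\eta',\eta''$ are independent $N(0,I_2)$ vectors.

For $v\in\mathbb C$, let $p_v$ be the density of $\arg(v+\sigma\eta')$, which is smooth. Translating $p_v$ amounts to rotating $v$, and the densities of $N(v,\sigma^2I_2)$ and $N(v',\sigma^2I_2)$ are within $|v-v'|/\sigma$ of each other in $L^1$. Hence $\int_0^{2\pi}|p_v'(\vartheta)|\,\d\vartheta\le|v|/\sigma$. Integration by parts now gives
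$$
|\E g(v+\sigma\eta')|\le\frac{\pi|v|}{MD\sigma}.
$$
Conditioning on $\eta$, we get $|r_Y(k)|\le\pi^2\E|\eta|^2/(MD\sigma)^2$, which implies \eqref{eq:tail}.

\emph{Small lags.} Fix $\beta$, $L$ and $1\le k\le M-n$, and let $D\to\infty$. Put $a_0=a(W_0)$. Then $a(W_k)=a_0+k+\Delta$, where $\Delta=\frac M\pi\arg(V_k/V_0)$ with the principal value of the argument. By rotation invariance, $a_0$ is uniform and independent of $\Delta$. We have $V_k/V_0=\varrho+\sqrt{1-\varrho^2}\,\eta/V_0$, with $\eta\sim N(0,I_2)$ independent of $V_0$, and $MD\sqrt{1-\varrho^2}\to\sqrt{12}\,\beta k$. Therefore
$$
D\Delta\xrightarrow{d}\beta k\,\Xi,\qquad\text{where }\Xi=\frac{\sqrt{12}}\pi\operatorname{Im}(\eta/V_0).
$$
Also $(a_0,Da_0\bmod1)$ converges in distribution to $(a_0,\xi)$, with $\xi$ independent of $a_0$. It follows that
\begin{align*}
r_Y(k)&=\E\big[\Gamma(a_0,Da_0)\,\Gamma(a_0+k+\Delta,Da_0+D\Delta)\big]\\
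&\longrightarrow\E\big[\Gamma(a_0,\xi)\,\Gamma(a_0+k,\xi+\beta k\Xi)\big],
\end{align*}
where $a_0,\xi,\Xi$ are independent. For continuous $\Upsilon$ this is the continuous mapping theorem. The general case follows by approximating $\Upsilon$ in $L^2[0,1]$. The approximation is uniform in $D$, because each factor is, conditionally on its index $j$, the function $\Upsilon_j$ evaluated at a uniform point.

The points $a_0$ and $a_0+k$ have the same fractional part $x$. Since $k\le M-n$, their indices $l$ and $l'$ agree exactly when $j+k<n$. If $l\ne l'$, then $\xi+lx$ and $\xi+l'x$ are independent and uniform modulo one, and the contribution to the expectation is zero. Hence
\begin{equation}\label{eq:limit}
\lim_{D\to\infty}r_Y(k)=\frac1n\sum_{0\le j<n-k}\E[\Upsilon_j(\xi)\Upsilon_{j+k}(\xi+\beta k\Xi)].
\end{equation}

\emph{Choice of the parameters.} The right side of \eqref{eq:limit} does not depend on $L$, and it vanishes for $k\ge n$. As $\beta\to0$ it tends to \eqref{eq:Phat}, by continuity of translations in $L^2$. Choose $\beta$ so that the absolute differences between the two, summed over $1\le k<n$, are at most $\eps/6$. Next choose $L$ so that the bounds \eqref{eq:tail}, summed over $k>M-n$, are at most $\eps/6$. Finally choose $D$ so that the errors in \eqref{eq:limit}, summed over $1\le k\le M-n$, are at most $\eps/6$. Both $r_Y$ and $\widehat P$ are even and equal one at zero, so $\|r_Y-\widehat P\|_1\le\eps$.
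\end{proof}

For the third step we need a transformation that has the right distribution and acts almost linearly on small correlations.

\begin{lma}\label{lma:hermite}
Let $p\ge2$ be an integer, let $\gamma\in(0,1]$, and let $G\sim N(0,1)$. There are a Borel set $S\subset\R$ with $\PP(G\in S)=\gamma$ and a function $h$ vanishing outside $S$ such that
\begin{enumerate}
\item the conditional distribution of $h(G)$ given $G\in S$ is $F$,
\item $\E[\one_S(G)H_j(G)]=0$ for $1\le j\le p$,
\item $\E[h(G)H_j(G)]=0$ for $j=0$ and $2\le j\le p$, while $\alpha=\E[h(G)G]>0$.
\end{enumerate}
\end{lma}
\begin{proof}
Since $H_0,\dots,H_p$ are linearly independent in $L^1$ of the normal law, there is a function $b$ with $|b|\le1$ such that
\begin{equation}\label{eq:b}
\E[b(G)G]>0,\qquad\E[b(G)H_j(G)]=0\quad\text{for }j=0,2,3,\dots,p.
\end{equation}
Replacing $b$ by its odd part, we may take $b$ odd. Likewise, $1$ and $x$ are linearly independent in $L^1(F)$, so there is a function $c$ with $|c|\le1$ such that
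\begin{equation}\label{eq:c}
\int c\,\d F=0,\qquad\mu=\int xc(x)\,F(\d x)>0.
\end{equation}
The distributions $F_\pm(\d x)=(1\pm c(x))F(\d x)$ have means $\pm\mu$, and their average is $F$.

By Theorem \ref{thm:lyapunov}, there is a partition $\R=S_+\cup S_-$ such that
$$
\E[\one_{S_\pm}(G)H_j(G)]=\tfrac12\E[(1\pm b(G))H_j(G)],\qquad0\le j\le p.
$$
The same theorem splits any Borel set into two parts, each carrying half of the Gaussian integral of every $H_j$, $0\le j\le p$. Split $S_+$ and $S_-$ in this way repeatedly, and let $U(x)\in[0,1]$ be the number whose binary digits record the successive parts containing $x$. The case $j=0$ shows that $U(G)$ is uniform given $G\in S_\pm$. Moreover, for $0\le j\le p$,
$$
\E[\one_{S_\pm}(G)\psi(U(G))H_j(G)]=\tfrac12\E[(1\pm b(G))H_j(G)]\int_0^1\psi(u)\,\d u.
$$
This holds for indicators $\psi$ of dyadic intervals by construction, and hence for all $\psi\in L^2[0,1]$ by density.

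Put $S=\{0<U<\gamma\}$, and let $h=F_\pm^{-1}(U/\gamma)$ on $S\cap S_\pm$, where $F_\pm^{-1}$ are the quantile functions. The first claim is then clear. For $0\le j\le p$, the last display gives $\E[\one_S(G)H_j(G)]=\gamma\E H_j(G)$ and $\E[h(G)H_j(G)]=\gamma\mu\E[b(G)H_j(G)]$, which proves the other two.
\end{proof}

We now solve for the Gaussian correlations lag by lag, as in \cite{cario,grigoriu}. The preceding steps are what guarantees that the solution is positive definite.

\begin{pro}\label{pro:correct}
Let $\theta\in[0,1)$, let $p\ge2$ be an integer, and let $B<\infty$. There is $\delta\in(0,1]$, depending only on $F,\theta,p$ and $B$, with the following property. Let $P\in\PF$, and let $u$ be an even integrable function on $\T$ such that
$$
u\ge-\delta\ \text{ almost everywhere},\qquad\widehat u(0)=0,\qquad\|\widehat u\|_p\le B.
$$
Then there is a Gaussian model $Z_t=f(X_t)$ of dimension three, with marginal distribution $F$, such that
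$$
r_Z(k)=\theta\widehat P(k)+\widehat u(k)\qquad\text{for all }k\ne0.
$$
The function $f$ has Hermite rank one, and $\|r_X(k)\|=O(|r_Z(k)|)$ as $k\to\infty$. If $\theta=0$, then dimension one suffices.
\end{pro}
\begin{proof}
Put $\gamma=1-\sqrt\theta$, and take $S$, $h$ and $\alpha$ from Lemma \ref{lma:hermite}. They do not depend on $\delta$. Take $Y_t=g(W_t)$ from Proposition \ref{pro:plane}, with $\|r_Y-\widehat P\|_1\le\delta$. Let $(G_t)$ be a standardised stationary Gaussian process, independent of $W$, whose autocovariance $\rho$ is to be determined. Set $X_t=(W_t,G_t)$ and
\begin{equation}\label{eq:model}
Z_t=g(W_t)\one_{\R\setminus S}(G_t)+h(G_t).
\end{equation}
The distribution of $Z_t$ is $(1-\gamma)F+\gamma F=F$. If $\theta=0$, then $Z_t=h(G_t)$ almost surely.

Since $Y$ is centred and independent of $G$, the two summands in \eqref{eq:model} are uncorrelated at all lags. By \eqref{eq:mehler} and Lemma \ref{lma:hermite},
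\begin{equation}\label{eq:cov}
r_Z(k)=\theta r_Y(k)+\alpha^2\rho(k)+\Psi_k(\rho(k)),\qquad|\Psi_k(x)|\le|x|^{p+1},
\end{equation}
where $\Psi_k=\Psi_{-k}$ is a continuous function on $[-1,1]$ that does not depend on $\rho$. For the bound we used $|r_Y(k)|\le1$ and $\Var\one_S(G_0)+\Var h(G_0)=2\gamma-\gamma^2\le1$.

Define
$$
x_k=\alpha^{-2}\big(\widehat u(k)+\theta\widehat P(k)-\theta r_Y(k)\big),\qquad e_k=\alpha^{-2}|2x_k|^{p+1}.
$$
Note that $x_0=0$. As $u+\delta$ is non-negative with integral $\delta$, we have $|\widehat u(k)|\le\delta$. Thus $\sup_k|x_k|\le2\delta/\alpha^2$, while $\|x\|_p\le(B+1)/\alpha^2$. We can therefore fix $\delta$, depending only on $\alpha$, $p$ and $B$, so small that
$$
2\delta/\alpha^2\le\tfrac14,\qquad e_k\le|x_k|\ \text{ for all }k,\qquad\sum_ke_k\le\tfrac14.
$$

By \eqref{eq:cov}, we need $\rho(k)$, for $k\ne0$, to be a zero of the function
$$
x\mapsto\alpha^2(x-x_k)+\Psi_k(x).
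$$
On $[x_k-e_k,x_k+e_k]$ we have $|\Psi_k(x)|\le|2x_k|^{p+1}=\alpha^2e_k$. The intermediate value theorem therefore gives a zero $\rho(k)=\rho(-k)$ in this interval. Put $\rho(0)=1$. Then $\rho$ differs from $\one_{\{0\}}+\alpha^{-2}\widehat u$ by an even sequence of $\ell^1$ norm at most $\delta/\alpha^2+\frac14$. Hence $\rho$ is the sequence of Fourier coefficients of an even integrable function which is at least
$$
1-2\delta/\alpha^2-\tfrac14\ge\tfrac12
$$
almost everywhere. So the required process $G$ exists, and it has a spectral density.

Finally, $\E[Z_0G_0]=\alpha>0$, so the Hermite rank is one. For large $k$, all of $r_W(k)$, $r_Y(k)$ and $\widehat P(k)$ vanish, and then $|\rho(k)|\le2|x_k|=2\alpha^{-2}|r_Z(k)|$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $(z_t)_{t\in\N}$ be weakly stationary, with common marginal distribution $F$ and a regular spectral density.
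\begin{enumerate}
\item For every $\theta\in(0,1)$ there is a Gaussian model $Z_t=f(X_t)$ of dimension three, with marginal distribution $F$, such that
$$
r_Z(k)=\theta\,r_z(k)\qquad\text{for all }k\ne0.
$$
\item Suppose that, for some $\eta>0$, there exists a weakly stationary series with marginal distribution $F$ and autocovariance $(1+\eta)r_z(k)$ at all lags $k\ne0$. Then there is a Gaussian model of dimension three, with marginal distribution $F$, such that $r_Z=r_z$.
\item There is a Gaussian model of dimension one, with marginal distribution $F$, such that $r_Z(k)=r_z(k)$ for all but finitely many $k$.
\end{enumerate}
In each case $f$ has Hermite rank one, and $\|r_X(k)\|=O(|r_z(k)|)$ as $k\to\infty$.
\end{thm}
\begin{proof}
Let $s$ be the regular density. By Lemma \ref{lma:regular}, $r_z\in\ell^p$ for some even integer $p=2q$. Put $B=2\|r_z\|_p+1$. Given $\theta\in[0,1)$, take $\delta$ from Proposition \ref{pro:correct}, and then take $P\in\PF$ with $P\le s+\delta$ from Proposition \ref{pro:blocks}. Since $0\le P\le s+1$, Parseval's identity for the $q$-fold convolutions gives
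$$
\|\widehat P\|_p^p=\int(P^{*q})^2\,\d\lambda\le\int\big((s+1)^{*q}\big)^2\,\d\lambda\le(\|r_z\|_p+1)^p.
$$
Thus $\|r_z-\widehat P\|_p\le B$. Proposition \ref{pro:correct} with $u=\theta(s-P)$ gives the first claim. With $\theta=0$ and $u=s-P$ it gives the third.

The series in the second claim has spectral density $((1+\eta)s-\eta)_+$, which is regular. It suffices to apply the first claim to that series, with $\theta=1/(1+\eta)$.
\end{proof}

\begin{rem}
The hypothesis of the second claim holds, for example, if $z$ arises from another weakly stationary series with marginal distribution $F$ by replacing each observation, independently and with a fixed probability in $(0,1)$, by a fresh draw from $F$.
\end{rem}

Long-range dependence concerns only the leading term of $r_z$, and it imposes no regularity on the spectrum. The next result has the same hypotheses as \cite[Proposition 3.2]{vi}.

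\begin{thm}\label{thm:lrd}
Let $(z_t)_{t\in\N}$ be long-range dependent with common marginal distribution $F$, and let $\eps\in(0,1)$. There is a Gaussian model $Z_t=f(X_t)$ of dimension three, with marginal distribution $F$, such that
$$
|r_Z(k)-r_z(k)|\le\eps|r_z(k)|\ \text{ for all }k,\qquad\text{and}\qquad\lim_{k\to\infty}\frac{r_Z(k)}{r_z(k)}=1.
$$
Again $f$ has Hermite rank one, and $\|r_X(k)\|=O(|r_z(k)|)$ as $k\to\infty$.
\end{thm}
\begin{proof}
Let $s_0(\lambda)=C_0|1-e^{i\lambda}|^{1-2H}$ and $r_0=\widehat s_0$. The ratio $r_0(k)/k^{2H-2}$ has a positive limit \cite[Section 13.2]{brockwell}, so we can choose $C_0$ such that $r_0(k)/r_z(k)\to1$. Fix $k_0\ge1$ such that $r_z(k)>0$ and $|r_0(k)/r_z(k)-1|\le\eps$ for $k>k_0$. Fix an integer $p\ge2$ with $B=\|r_0\|_p<\infty$, put $\theta=1-\eps/2$, and take $\delta$ from Proposition \ref{pro:correct}. Choose $n_0$ so that
$$
k_0/n_0\le\eps/2,\qquad2k_0^2\,r_0(0)/n_0\le\delta/2.
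$$

The function $s_0$ is continuous away from zero, $s_0(0)=\infty$, and its maximal function is everywhere bounded by a constant times $s_0$. By dominated convergence, $\int K_n*s_0\,\d\nu\to\int s_0\,\d\nu$ for every probability measure $\nu$ with $\int s_0\,\d\nu<\infty$. Lemma \ref{lma:separation} therefore yields a finite convex combination $K$ of the kernels $K_n$, $n\ge n_0$, such that $K*s_0\le s_0+\delta/2$. Put $\kappa=\widehat K$. This sequence has finite support and satisfies $(1-|k|/n_0)_+\le\kappa(k)\le1$. By \eqref{eq:fejer} and convexity, there is $P\in\PF$ with $\widehat P=\kappa r_z$.

Let $u$ be obtained from $s_0-K*s_0$ by deleting the Fourier terms with $|k|\le k_0$. The deleted trigonometric polynomial is bounded by $\delta/2$, so $u\ge-\delta$. Clearly $\widehat u(0)=0$ and $\|\widehat u\|_p\le B$. Proposition \ref{pro:correct} gives a model with
$$
r_Z(k)=\begin{cases}\theta\kappa(k)r_z(k),&1\le k\le k_0,\\ \theta\kappa(k)r_z(k)+(1-\kappa(k))r_0(k),&k>k_0.\end{cases}
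$$
In the first range, $1-\eps\le\theta\kappa(k)\le1$. In the second, $r_Z(k)/r_z(k)$ is a convex combination of $\theta$ and $r_0(k)/r_z(k)$, and it equals the latter for large $k$.
\end{proof}

We close the section by showing that the restrictions in the first claim of Theorem \ref{thm:main} cannot simply be dropped. In both examples $F$ is uniform on $\{-1,1\}$. For such a variable $Z_0$ and any standard normal $G$,
\begin{equation}\label{eq:twopi}
(\E[Z_0G])^2\le(\E|G|)^2=2/\pi.
\end{equation}

\begin{exa}\label{exa:pairs}
Concatenate independent pairs $(\xi,-\xi)$ with $\xi\sim F$, and shift by zero or one with equal probabilities. The resulting series has $r_z(1)=-\frac12$ and $r_z(k)=0$ for $k\ge2$, so its spectral density is regular.

\emph{In dimension one, \eqref{eq:goal} is impossible for $\theta\ge\frac34$, whatever the function $f$.} By \eqref{eq:mehler}, $r_Z(k)=\sum_{j\ge1}a_jr_X(k)^j$, where $a_j\ge0$ and $\sum_ja_j=1$. By \eqref{eq:twopi}, $a_1\le2/\pi$. Since $r_Z(k)\le0$, we have $r_X(k)\le0$ for all $k\ge1$. Hence
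$$
0\le\Var(X_1+\dots+X_T)\le T+2(T-1)r_X(1)
$$
for all $T$, and so $r_X(1)\ge-\frac12$. It follows that $\theta/2=-r_Z(1)\le a_1/2+(1-a_1)/8$. Thus $\theta\le\frac14+\frac3{2\pi}<\frac34$.

\emph{For $\theta=1$, \eqref{eq:goal} is impossible in every dimension.} If it holds, then every sum of consecutive terms of $Z$ has second moment one. A sum of an odd number of consecutive terms is an odd integer, so it equals $\pm1$ almost surely. Let $k\ge3$ be odd, and put $S=Z_2+\dots+Z_{k-1}$, so that $S=\pm1$. If $Z_0=Z_1$, then $|2Z_0+S|=1$ forces $Z_0=-S$. Similarly, $Z_k=Z_{k+1}$ forces $Z_k=-S$. Together these would give $Z_0+\dots+Z_{k+1}=-3S$, which is impossible. Hence $\PP(Z_0=Z_1,\,Z_k=Z_{k+1})=0$ for all odd $k\ge3$. But $\PP(Z_0=Z_1)=\frac14$, so $Z$ is not mixing.
\end{exa}

\begin{exa}\label{exa:holes}
\emph{There is a series with a bounded spectral density for which \eqref{eq:goal} is impossible in every dimension when $\theta>2/\pi$.}

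Let $(\lambda_j)_{j\ge1}$ be dense in $\T$, and let $P_1=1$. Given $P_j\in\PF$, the function $P_j\one_{\T\setminus\{\lambda_j\}}$ is a regular spectral density of a series with marginal distribution $F$. By Proposition \ref{pro:blocks}, there is $P_{j+1}\in\PF$ such that
$$
P_{j+1}\le P_j+2^{-j},\qquad P_{j+1}(\lambda_j)\le2^{-j}.
$$
The functions $P_j+2^{1-j}$ decrease to a bounded function $s\ge0$, and $s\le3\cdot2^{-j}$ in a neighbourhood of $\lambda_j$. Hence $s$ has essential infimum zero on every arc. The laws of the stationary series associated with the $P_j$ have a weak limit point on $\{-1,1\}^\Z$. This is the law of a series $z$ with marginal distribution $F$ and spectral density $s$.

Suppose that a Gaussian model $f(X_t)$ satisfies \eqref{eq:goal}, and let $\mathsf S$ be the spectral density matrix of $X$. Write $f=\sum_{q\ge1}f_q$, where $f_q$ is the Hermite component of degree $q$. The processes $f_q(X_t)$ are mutually uncorrelated. Their autocovariances have the form $\langle c_q,r_X(k)^{\otimes q}c_q\rangle$ with $c_q\in(\R^d)^{\otimes q}$. For $q\ge2$, the corresponding spectral density is
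$$
s_q(\lambda)=\int_{\T^{q-1}}\Big\langle c_q,\mathsf S(\omega_1)\otimes\dots\otimes\mathsf S(\omega_{q-1})\otimes\mathsf S\Big(\lambda-\sum_i\omega_i\Big)c_q\Big\rangle\,\d\omega.
$$
The integrand is non-negative. If $\mathsf S$ is replaced by $\mathsf S\one_{\{\|\mathsf S\|\le m\}}$, the integral becomes a finite linear combination of convolutions of bounded functions, and is therefore continuous. These truncations increase to $s_q$ as $m\to\infty$. Thus $\sum_{q\ge2}s_q$ is lower semicontinuous.

This sum is almost everywhere at most $\theta s+1-\theta$, the spectral density of $Z$. Since $s$ has essential infimum zero on every arc, the sum is at most $1-\theta$ everywhere. Integrating gives $\Var f_1(X_0)\ge\theta$. On the other hand, \eqref{eq:twopi} with $G$ proportional to $f_1(X_0)$ gives $\Var f_1(X_0)\le2/\pi$.
\end{exa}

\section{On estimation within the model}\label{sec:est}

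The Gaussian process in our construction has no longer memory than the series that it models. This makes the classical limit theory available. We consider
$$
m_Z=\frac1T\sum_{t=1}^TZ_t,\qquad\hat r_Z(j)=\frac1T\sum_{t=1}^{T-j}(Z_t-m_Z)(Z_{t+j}-m_Z).
$$
Expanding the product, as in \cite[Lemma 4.1]{vi}, gives $\hat r_Z(j)=T^{-1}\sum_{t=1}^TZ_tZ_{t+j}-m_Z^2+O_p(T^{-1})$. If $r_Z\in\ell^2$, then
$$
\sqrt T\,\E m_Z^2\le2T^{-1/2}\sum_{0\le k<T}|r_Z(k)|\to0,
$$
by the Cauchy--Schwarz inequality applied to the tail of the sum. In that case,
\begin{equation}\label{eq:reduction}
\sqrt T\,[\hat r_Z(j)-r_Z(j)]=\frac1{\sqrt T}\sum_{t=1}^T[Z_tZ_{t+j}-r_Z(j)]+o_p(1).
\end{equation}
The short memory part of the next result follows the argument of \cite[Theorem 4.1]{vi}.

\begin{thm}\label{thm:clt}
Let $Z$ be one of the models constructed in Theorems \ref{thm:main} and \ref{thm:lrd}.
\begin{enumerate}
\item If $z$ is short-range dependent, then $\sqrt T\,m_Z\xrightarrow{d}N\big(0,\sum_{k\in\Z}r_Z(k)\big)$. If in addition $F$ has a finite fourth moment, then for every $k\ge0$,
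\begin{equation}\label{eq:clt}
\sqrt T\,\big(\hat r_Z(j)-r_Z(j)\big)_{j=0}^k\xrightarrow{d}N(0,\Sigma),\qquad\Sigma_{ij}=\sum_{t\in\Z}\Cov(Z_0Z_i,Z_tZ_{t+j}).
\end{equation}
\item If $z$ is long-range dependent with index $H\in(\frac12,1)$, and $C=\lim_kr_Z(k)/k^{2H-2}$, then
$$
T^{1-H}m_Z\xrightarrow{d}N\Big(0,\frac C{H(2H-1)}\Big).
$$
\end{enumerate}
\end{thm}
\begin{proof}
In the first case $\sum_k\|r_X(k)\|<\infty$. Apply Theorem \ref{thm:bm} with $q=1$ to $f(X_t)$, and to linear combinations of $Z_tZ_{t+j}$, $0\le j\le k$, viewed as functions of $(X_t,\dots,X_{t+k})$. Then \eqref{eq:clt} follows from \eqref{eq:reduction} and the Cram\'er--Wold device.

In the second case, note that $\E[Z_0G_k]=\alpha\rho(k)$. By \eqref{eq:cov}, the autocovariance of $Z_t-\alpha G_t$ at lag $k\ne0$ is $\theta r_Y(k)+\Psi_k(\rho(k))$. This is summable, since $\rho\in\ell^p$. Hence $m_Z$ differs from a centred normal variable by $O(T^{-1/2})$ in $L^2$. It remains to observe that
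$$
T^{2-2H}\Var m_Z\to2C\int_0^1(1-x)x^{2H-2}\,\d x=\frac C{H(2H-1)}.\qedhere
$$
\end{proof}

For long memory with $H<\frac34$, the convergence \eqref{eq:clt} is proved in \cite[Theorem 4.2]{vi} for the quantile model with symmetric $F$. Symmetry matters in that model. For the centred lognormal distribution, $f(x)$ is proportional to $e^x-e^{1/2}$, so $f^2$ has Hermite rank one and the variance estimator converges only at the rate $T^{1-H}$. Our construction is flexible enough to avoid this.

\begin{thm}\label{thm:asym}
Suppose that $\sum_kr_z(k)^2<\infty$, that $F$ has a finite fourth moment, and that $F$ is not an asymmetric two-point distribution. Then the three-dimensional models in Theorems \ref{thm:main} and \ref{thm:lrd} can be replaced by models of dimension four, with the same stated properties, for which \eqref{eq:clt} holds for every $k\ge0$. Theorem \ref{thm:clt} remains valid for these models. In particular, this applies to every long-range dependent series with such a marginal distribution and with $H<\frac34$.
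\end{thm}
\begin{proof}
If $x$ is a linear combination of $1$ and $x^2$ in $L^1(F)$, then $F$ is supported on two points with different squares. We have excluded this case. Hence the function $c$ in \eqref{eq:c} can be chosen so that also $\int x^2c(x)\,F(\d x)=0$. Let $b$ be the odd function in \eqref{eq:b}.

We modify \eqref{eq:model} as follows. Let $(\zeta_t)$ be independent standard normal variables, independent of $(W,G)$. Using $|\zeta_t|$ as the source of randomness, draw $Z_t$ by inverse sampling from the probability measure
$$
(1-\gamma)\,\delta_{Y_t}(\d x)+\gamma\big(1+b(G_t)c(x)\big)F(\d x),
$$
where $\delta_y$ is the point mass at $y$. Then $Z_t$ is a function of $X_t=(W_t,G_t,\zeta_t)$ which is even in $W_t$ and in $\zeta_t$. Its distribution is $F$, because $\E b(G_t)=0$. Given $(W,G)$, the variables $Z_t$ are independent, with
$$
\E[Z_t\mid W,G]=(1-\gamma)Y_t+\gamma\mu\,b(G_t),\qquad\E[Z_t^2\mid W,G]=(1-\gamma)Y_t^2+\gamma.
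$$
Since $|\gamma\mu b|\le1$, it follows from \eqref{eq:mehler} and \eqref{eq:b} that \eqref{eq:cov} holds for $k\ne0$, with $\alpha=\gamma\mu\E[b(G_0)G_0]$ and new functions $\Psi_k$. Also $\E[Z_0G_k]=\alpha\rho(k)$. Apart from the marginal distribution, these are the only properties of \eqref{eq:model} that were used. Hence the proofs of Proposition \ref{pro:correct} and of Theorems \ref{thm:main}, \ref{thm:lrd} and \ref{thm:clt} apply to the new model.

Now $\E[Z_0^2\mid G]=1$, and for $j\ge1$,
$$
\E[Z_0Z_j\mid G]=\theta r_Y(j)+\gamma^2\mu^2b(G_0)b(G_j).
$$
As $b$ is odd, both expressions are unchanged when $G$ is replaced by $-G$. So $Z_0Z_j$ is uncorrelated with every $G_t$. Being even in $W$ and in $\zeta$, it is also uncorrelated with every $W_t$ and $\zeta_t$. Thus every linear combination of $Z_0Z_j$, $0\le j\le k$, has Hermite rank at least two as a function of $(X_0,\dots,X_k)$. Finally, $\sum_t\|r_X(t)\|^2<\infty$, since $\|r_X(t)\|=O(|r_z(t)|)$. Theorem \ref{thm:bm} with $q=2$, together with \eqref{eq:reduction} and the Cram\'er--Wold device, gives \eqref{eq:clt}.
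\end{proof}

\begin{rem}
The excluded case is a true exception. For an asymmetric two-point distribution we have $Z_t^2=1+\kappa Z_t$, where $\kappa=\E Z_t^3\ne0$. Then $\hat r_Z(0)-1=\kappa m_Z-m_Z^2$ in any model, so the variance estimator inherits the slow rate of the mean.
\end{rem}

\section{Discussion}\label{sec:disc}

For regular spectra, restricting attention to Gaussian subordinated processes costs almost nothing at the level of marginal distributions and autocovariances. Whatever some weakly stationary series achieves, a function of three Gaussian coordinates achieves as well, once the correlations are multiplied by a factor arbitrarily close to one. No description of the admissible pairs $(F,r_z)$ is needed, because the construction takes its blocks from the given series. In particular, Theorem \ref{thm:main} applies to every linear process with summable coefficients and independent, identically distributed innovations of finite variance.

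In comparison with the quantile model of \cite{cario,grigoriu,jia,vi}, we use two more Gaussian coordinates. Example \ref{exa:pairs} shows that no choice of $f$ would make one coordinate enough. We also give up an explicit monotone transformation. Our function $f$ oscillates rapidly and comes from existence arguments, so the results describe what the model class can represent and do not provide a fitting algorithm. As in \cite{vi}, the limit theorems concern the model $Z$, whose higher-order distributions may differ from those of $z$.

Two questions remain open. We do not know whether dimension two suffices in Theorem \ref{thm:main}. Also, while Example \ref{exa:holes} shows that lower semicontinuity cannot be removed from Definition \ref{dfn:regular}, we do not know whether the second condition, which restricts only unbounded densities, is needed.

\end{document}
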